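# Sparse and Low-Rank Learning without Losing Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparsity and algorithmic stability are widely regarded as incompatible: the uniform stability of the Lasso, for example, does not improve with the sample size $n$. We show that a learner can have both at no cost in the statistical rate. For any convex loss that is Lipschitz in the $\ell_1$ norm, we give a deterministic polynomial-time algorithm whose output is $2k$-sparse and whose uniform stability, over all samples, is $\widetilde O(k/n)$. When the risk grows quadratically around a $k$-sparse minimizer in $\mathbb R^d$, its mean squared error is $O(k\log(ed/k)/n)$. We prove that this stability is optimal up to logarithms, and that no comparably stable sparse learner is consistent without an assumption on the minimizer. The algorithm also applies to low-rank matrices. As one ingredient, we determine the smallest Lipschitz constant of a map that fixes all $k$-sparse points and has $s$-sparse values: it is exactly $\sqrt{(s+1)/(s+1-k)}$.

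## 1 Introduction

We study the stochastic program

$$\min_x\ F(x)=\mathbb E_z\,\ell(x,z)\qquad\text{subject to}\quad x\in\Sigma_k, \tag{1}$$

where $\ell(\cdot,z)$ is convex and $\Sigma_k$ is either the set of vectors with at most $k$ nonzero entries or the set of matrices of rank at most $k$. The learner sees $n$ independent examples, and $n$ may be far below the dimension.

Besides accuracy, one often wants *uniform stability* [1]: replacing one example should barely change the loss of the output at any test point. For losses in $[0,1]$, stability $\beta$ gives a generalization gap of $O(\beta\log n+n^{-1/2})$, at any fixed confidence, under every distribution [2].

Xu, Caramanis and Mannor [3] proved that an algorithm which discards duplicated features, such as the Lasso, has no nontrivial uniform stability. Their theorem is usually read as forcing a choice between sparsity and stability. It leaves open whether the choice is forced when sparsity simply means that the output has few nonzero entries.

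We therefore ask for a learner that (i) always returns an $O(k)$-sparse point, (ii) has stability of order $1/n$ over *all* samples, (iii) attains the minimax error under the usual curvature assumptions, and (iv) runs in polynomial time. To our knowledge, no earlier method meets these requirements, even up to logarithms.

### 1.1 Our contributions

***Stability on every sample.*** Our algorithm, ASPEN (Anchored Sparse Proximal EstimatioN), returns a $2k$-sparse point and has uniform stability $\widetilde O(k/n)$. This requires no assumption on the design.

***Minimax accuracy.*** If the population risk has restricted quadratic growth around a $k$-sparse minimizer, the mean squared error is $O(k\log(ed/k)/n)$. We need neither smoothness nor a lower bound on the nonzero entries or singular values.

***Lower bounds.*** In sparse logistic regression, every learner with nontrivial accuracy has $\beta\ge k/(4n)$. If the minimizer may be dense, no sparse learner with $\beta=o(n^{-1/2})$ is consistent for (1).

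***The optimal Lipschitz thresholding map.*** We give an explicit map into $\Sigma_s$ that fixes $\Sigma_k$, and we prove that no such map has a smaller Lipschitz constant.

### 1.2 Techniques

A strongly convex regularizer of constant strength gives stability $O(1/n)$, but also constant bias. Re-centering it at the current estimate removes the bias in $O(\log n)$ stages. However, if each stage amplifies an earlier perturbation by a constant factor, the total amplification is a power of $n$. Each stage must therefore promote sparsity while being *nearly non-expansive* on every sample.

Hard thresholding at a level $s\gg k$ nearly preserves the distance to a $k$-sparse point [4, 5, 6]. Stability needs such a bound for two arbitrary inputs, and hard thresholding is discontinuous. We construct two replacements. The first is the penalty

$$\Omega(x)=\sup_{u\in\Sigma_k}\big\{N(x-u)^2-\|x-u\|_2^2\big\},$$

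where $N$ is a rescaled $\ell_p$ norm with $p$ close to 1. It vanishes on $\Sigma_k$. Adding it with weight $w$ supplies curvature in the $\ell_1$ norm, while a proximal step expands distances by at most $1/(1-w)$. The second is soft thresholding at an average of order statistics, which makes the final estimate exactly sparse.

### 1.3 Stylized applications

For sparse and low-rank logistic regression, we determine the best possible stability up to logarithms. For differential privacy, a single noise addition gives a private sparse estimator for nonsmooth losses. For compressed sensing, we obtain an efficient decoder that is globally Lipschitz.

## 2 Prior Work

Earlier approaches fall into four groups.

The first consists of sparse estimators. The Lasso is not uniformly stable [3]. Iterative hard thresholding with relaxed sparsity is accurate [4], but its stability analysis works with fixed supports or assumes that the selected supports are stable [7]. Multi-stage stochastic methods in $\ell_p$ geometry attain the rate $k\log d/n$ [8, 9], without a stability guarantee. We borrow their use of stages and of $p$ close to 1.

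The second uses strongly convex regularization [1, 10] or non-expansive updates [11]. These methods do not guarantee sparse outputs. A regularizer of strength $\alpha$ gives stability of order $1/(\alpha n)$ and bias of order $\alpha$, so squared error of order $1/n$ comes with a stability bound of order $n^{-1/2}$. Our analysis of a single stage follows [1, 10], and we compose stages as in [11]. Regularized minimization over disjoint batches appears in [12].

The third uses noise or resampling. Private hard thresholding [13] keeps the statistical rate when its privacy parameter is at least of order $n^{-1/2}$, and the generic conversion then gives randomized stability of that order. Bagging gives an average-case form of stability [14].

The fourth treats stability as a constraint in minimax estimation. The closest work is that of Chakraborty, Luo and Barber [15], whose examples include sparse mean estimation. In that problem every sample has the same curvature. Our main difficulty is that a sample may have none.

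| Method | Sparse output | Stability guarantee |
|---|---|---|
| Lasso [3] | Yes | none |
| Strongly convex regularization [1, 10] | No | $n^{-1/2}$ |
| Private hard thresholding [13] | Yes | $n^{-1/2}$, randomized |
| **ASPEN** | **Yes** | $n^{-1}$ |

*Table 1: Dependence on $n$, up to logarithms, when each method is tuned for squared error of order $1/n$.*

Our tools also have precedents. Weakly convex penalties that vanish on $\Sigma_k$ arise from the $k$-support norm and its matrix analogue [16, 17], but they lack the $\ell_1$ curvature we need. Soft thresholding at a single order statistic is standard. Our topological argument is of the kind used for nonlinear widths [18].

## 3 Algorithm and Analysis

### 3.1 Preliminaries

Let $E$ be $\mathbb R^d$ or $\mathbb R^{d\times d}$. Write $\sigma_1(x)\ge\dots\ge\sigma_d(x)$ for the sorted absolute entries of a vector or the singular values of a matrix. Put $\|x\|_p=\|\sigma(x)\|_p$ and $|x|=\|x\|_2$. In both cases we call the elements of $\Sigma_k$ *$k$-sparse*.

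Let $B=\{x:|x|\le R\}$. We assume that each $\ell(\cdot,z)$ is convex on $B$ and satisfies
$$|\ell(x,z)-\ell(x',z)|\le G\|x-x'\|_1 .$$
Learners are deterministic unless stated otherwise, and $C$ denotes an absolute constant.

**Definition 1 (Uniform stability).** A learner $A$ is *$\beta$-uniformly stable* if $|\ell(A(S),z)-\ell(A(S'),z)|\le\beta$ for all $z$ and all samples $S,S'$ of size $n$ that differ in one entry.

**Definition 2 (Restricted growth).** The risk $F$ has *$(\mu,\lambda,\tau)$-growth* at $x^*\in\Sigma_k\cap B$, where $\mu>0$ and $\lambda,\tau\ge0$, if for all $x\in B$,
$$F(x)-F(x^*)\ge\mu|x-x^*|^2-\lambda\|x-x^*\|_1-\tau\|x-x^*\|_1^2 .$$

The term with $\tau$ allows curvature to be absent in dense directions. The term with $\lambda$ allows $x^*$ to be only approximately stationary.

We first define the thresholding map. For $1\le k\le s<d$, let
$$\theta(x)=\frac1{s+1-k}\sum_{i=k+1}^{s+1}\sigma_i(x).$$
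The map $\Phi_{k,s}$ replaces each $\sigma_i(x)$ by $(\sigma_i(x)-\theta(x))_+$ and keeps the signs or singular vectors.

**Theorem 3 (Optimal thresholding).** *The map $\Phi_{k,s}$ takes values in $\Sigma_s$, fixes every point of $\Sigma_k$, and satisfies*
$$|\Phi_{k,s}(x)-\Phi_{k,s}(x')|^2\le\frac{s+1}{s+1-k}\,|x-x'|^2\qquad\text{for all }x,x'\in E.$$
*No map from $E$ to $\Sigma_s$ that fixes every point of $\Sigma_k$ has a smaller Lipschitz constant.*

To complete the definition of $\Omega$, set
$$D=2+\ln(d/k),\qquad p=1+1/D,\qquad N(x)=(2k)^{1/2-1/p}\|x\|_p .$$
We say that a function $H$ has *modulus* $q$ if, for all $\alpha\in[0,1]$,
$$H(\alpha x+(1-\alpha)y)\le\alpha H(x)+(1-\alpha)H(y)-\alpha(1-\alpha)\,q(x-y).$$

**Lemma 4 (The penalty).** *The function $\Omega$ is finite, and:*

*(a) $\Omega=0$ on $\Sigma_k$;*

*(b) $\Omega(x)\ge\|x-u\|_1^2/(16k)-|x-u|^2$ for all $x\in E$ and $u\in\Sigma_k$;*

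*(c) $\Omega+|\cdot|^2$ has modulus $\|\cdot\|_1^2/(16kD)$.*

> **Algorithm 1: ASPEN**
>
> **Inputs:** a sample of size $n\ge2$, sparsity $k<d/2$, curvature parameter $\mu>0$.
>
> **Initialization:** $x_0=0$, $\rho=\mu/9$, $J=\lceil\log_8n\rceil$.
>
> **For** $t=1,\dots,J$:
>
> 1. Set $w_t=\frac1{4J}+2^{t-J-3}$ and $n_t=\lceil nw_t\rceil$.
> 2. Let $F_t$ be the average loss on the next $n_t$ unused examples.
> 3. Set $x_t=\arg\min_{x\in B}\big\{F_t(x)+\rho|x-x_{t-1}|^2+\rho w_t\Omega(x)\big\}$.
>
> **Return** $\hat x=\Phi_{k,2k}(x_J)$.

Since $\sum_tw_t\le1/2$, the algorithm uses at most $n/2+J\le n$ examples. By Lemma 4(c), each stage is a strongly convex program.

**Lemma 5 (One stage).** *Let $x_t'$ be the result of stage $t$ after one of its inputs is changed.*

*(a) If $x_{t-1}$ is replaced by $x'_{t-1}$, then $|x_t-x_t'|\le|x_{t-1}-x_{t-1}'|/(1-w_t)$.*

*(b) If one example of batch $t$ is replaced, then*
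$$\|x_t-x_t'\|_1\le\frac{16kDG}{\rho w_tn_t},\qquad|x_t-x_t'|^2\le\frac{8kDG^2}{\rho^2w_tn_t^2}.$$

This lemma yields our main result.

**Theorem 6 (Stability and accuracy of ASPEN).** *The output $\hat x$ always lies in $\Sigma_{2k}\cap B$.*

*(a) For any two samples that differ in one entry, the outputs satisfy*
$$|\hat x-\hat x'|\le\Delta:=\frac{576\,G\sqrt{kDJ^3}}{\mu n}.$$
*Consequently ASPEN is $\beta$-uniformly stable with*
$$\beta=\frac{1152\,G^2k\sqrt{DJ^3}}{\mu n}.$$

*(b) Suppose the examples are i.i.d. and $F$ has $(\mu,\lambda,\tau)$-growth at $x^*$ with $\tau\le\mu/(1152kJ)$. Then*
$$\mathbb E|\hat x-x^*|^2\le\frac{Ck}{\mu^2}\Big(\frac{G^2D}{n}+\lambda^2\Big).$$

*Proof sketch.* A replaced example enters one stage, and its effect there is small because $w_t\ge1/(4J)$. All later stages together amplify that effect by at most 2. For accuracy, the $\ell_1$ bound in Lemma 5(b) controls the generalization gap of each stage. Each stage then divides the squared error by 8 and adds a statistical term. The geometric part of $w_t$ makes these terms summable without a factor of $J$. Full proofs are in the appendix.

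### 3.2 Discussion: Main Results and Novelty

Part (a) holds whatever the data are, and whether or not the input $\mu$ is a valid curvature bound. It does not contradict [3], because ASPEN never chooses among duplicated features. It gives them equal weights, which are all zero if there are more than $2k$ copies.

The output level $2k$ is only a convenience. By Theorem 3, the level $\lceil(1+\gamma)k\rceil$ works for any fixed $\gamma\in(0,1]$, with constants depending on $\gamma$.

Part (b) gives consistency when $\lambda=0$. Some such restriction is necessary, even for a perfectly conditioned loss.

**Theorem 7 (No agnostic consistency).** *Let $E=\mathbb R^d$, $R=1$, $k\le s<d$, and $\ell(x,z)=\frac12|x|^2-\langle z,x\rangle$ for $z\in\{\pm1\}^d$. For every $\beta$-uniformly stable learner $A$ with values in $\Sigma_s$, some distribution satisfies*
$$\mathbb EF(A(S))-\min_{x\in\Sigma_k\cap B}F(x)\ge\frac{k}{2(s+1)}-\beta\sqrt{n(s+1)}.$$

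**Time complexity.** Although $\Omega$ is a supremum over a nonconvex set, evaluating it takes only sorting, or one SVD, and a scalar search. Given subgradients of the loss, the bounds of Theorem 6 are attained up to constants in $\mathrm{poly}(n,d,1+\mu R/G)$ operations (Appendix A.3).

## 4 Applications

### 4.1 Sparse and Low-Rank Logistic Regression

An example is a pair $(a,y)$ with $a\in E$, $\|a\|_\infty\le G$ and $y\in\{\pm1\}$. For matrices, $\|a\|_\infty$ is the operator norm. The loss and the model are
$$\ell(x;a,y)=\ln\big(1+e^{-y\langle a,x\rangle}\big),\qquad\Pr(y\mid a)=e^{-\ell(x^*;a,y)},\qquad x^*\in\Sigma_k\cap B.$$

**Corollary 8.** *Suppose $\mathbb E\langle a,h\rangle^2\ge\kappa_0$ and $\mathbb E\langle a,h\rangle^4\le\kappa_1$ for all unit $h$. Then Theorem 6 applies with $\lambda=\tau=0$ and $\mu=\kappa_0e^{-b}/16$, where $b=R\sqrt{2\kappa_1/\kappa_0}$.*

**Theorem 9 (Lower bound on stability).** *Fix any distribution of $a$. Let $A$ be a $\beta$-uniformly stable learner, sparse or not, with $\mathbb E|A(S)-x^*|\le R/2$ for all $x^*\in\Sigma_k\cap B$. Then $\beta\ge k/(4n)$ for vectors and $\beta\ge kd/(4n)$ for matrices.*

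**Sample complexity.** Treat $R,\kappa_0,\kappa_1$ as constants. For vectors with $G=1$, the mean squared error is $O(k\log(ed/k)/n)$, which is the minimax order [19]. For matrices with $G=O(\sqrt d)$, it is $O(kd\log(ed/k)/n)$. In both cases the stability is within a factor $O(\sqrt{\log(ed/k)}\,\log^{3/2}n)$ of Theorem 9. We do not know whether this factor can be removed.

### 4.2 Private Sparse Estimation

Because Theorem 6(a) covers every sample, it can be used to calibrate noise for differential privacy.

**Corollary 10.** *Let $E=\mathbb R^d$ and $\varepsilon,\delta\in(0,1)$. Add independent Gaussian noise of standard deviation $2\Delta\sqrt{\ln(1.25/\delta)}/\varepsilon$ to each entry of $\hat x$, and keep the $k$ entries of largest magnitude. The result $\tilde x$ is $(\varepsilon,\delta)$-differentially private. Under the assumptions of Theorem 6(b) with $\lambda=0$,*
$$\mathbb E|\tilde x-x^*|^2\le\frac{CG^2}{\mu^2}\Big(\frac{kD}n+\frac{k^2DJ^3\ln d\,\ln(2/\delta)}{n^2\varepsilon^2}\Big).$$

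Up to logarithms, this rate is known for smooth generalized linear models [13]. Here the loss may be any convex Lipschitz function.

### 4.3 Lipschitz Decoders for Compressed Sensing

Lipschitz decoders can be obtained from Kirszbraun's extension theorem [20], which supplies no efficient algorithm. Theorem 3 gives an explicit one.

**Theorem 11.** *Let $\mathcal A:E\to\mathbb R^n$ be linear, with $m|x|^2\le|\mathcal Ax|^2\le M|x|^2$ on $\Sigma_{4s+2}$, where $m>0$ and $kM/m<s+1\le d$. For every $y\in\mathbb R^n$, the map*
$$x\mapsto\Phi_{k,s}\big(x-\mathcal A^*(\mathcal Ax-y)/M\big)$$
*is a contraction of $\Sigma_s$. Its fixed point $\mathcal D(y)$ satisfies $\mathcal D(\mathcal Ax^*)=x^*$ for all $x^*\in\Sigma_k$, and*
$$|\mathcal D(y)-\mathcal D(y')|^2\le\frac{|y-y'|^2}{m-kM/(s+1)}\qquad\text{for all }y,y'.$$

## Appendix A: Proofs

### A.1 Proofs of the results in Section 3.1

Let $E_0\subseteq E$ consist of the vectors supported on the first $s+1$ coordinates, or of the matrices supported on the leading $(s+1)\times(s+1)$ block. The orthogonal projection $P_0$ onto $E_0$ maps $\Sigma_s$ into itself.

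**Lemma 12.** *If $f$ is a continuous map from the unit sphere of $E_0$ to $\Sigma_s\cap E_0$, then $f(v)=-cv$ for some unit $v$ and some $c\ge0$.*

*Proof.* Otherwise $(1-t)v+tf(v)$ never vanishes for $t\in[0,1]$. Normalizing it gives a homotopy from the identity of the sphere to $f/|f|$. The latter map misses every point outside $\Sigma_s$, so it is homotopic to a constant. This is impossible, since a sphere is not contractible. ∎

**Proof of Theorem 3.** We have $\theta(x)\ge\sigma_{s+1}(x)$ everywhere and $\theta=0$ on $\Sigma_k$. This gives the first two claims. Write $\Phi=\Phi_{k,s}$ and $r=s+1-k$.

*Vectors.* The map $\Phi$ is continuous, and it is linear on each of finitely many polyhedral cones that cover $\mathbb R^d$. It suffices to bound the norm of each linear piece.

After a signed permutation, a piece sends $h$ to the vector with entries $h_i-\bar h$ on a subset of $\{1,\dots,s+1\}$ and zeros elsewhere. Here $\bar h$ is the mean of $h_{k+1},\dots,h_{s+1}$. By Young's inequality and direct expansion,
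$$\sum_{i\le k}(h_i-\bar h)^2\le\Big(1+\frac kr\Big)\sum_{i\le k}h_i^2+(k+r)\bar h^2,\qquad\sum_{i=k+1}^{s+1}(h_i-\bar h)^2=\sum_{i=k+1}^{s+1}h_i^2-r\bar h^2 .$$
Add these and use $k\bar h^2\le\frac kr\sum_{i=k+1}^{s+1}h_i^2$. The total is at most $(1+k/r)|h|^2$, as required.

*Matrices.* Take full SVDs $x=U\operatorname{diag}(\sigma)V^\top$ and $x'=U'\operatorname{diag}(\sigma')V'^\top$, and put $c_{ij}=\langle u_i,u_j'\rangle\langle v_i,v_j'\rangle$. By Cauchy–Schwarz, all row and column sums of $(|c_{ij}|)$ are at most 1. Hence $|c_{ij}|\le b_{ij}$ for some doubly stochastic matrix $(b_{ij})$.

By Birkhoff's theorem, $(b_{ij})$ is the mean of a random permutation matrix. Give its entry $(i,j)$ an independent sign of mean $c_{ij}/b_{ij}$ whenever $b_{ij}>0$. This produces a random signed permutation $\Pi$ with mean $(c_{ij})$. Expanding squares shows that for all $y,y'\in\mathbb R^d$,
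$$|U\operatorname{diag}(y)V^\top-U'\operatorname{diag}(y')V'^\top|^2=\mathbb E|y-\Pi y'|^2 .$$
The vector map commutes with $\Pi$, so
$$|\Phi(x)-\Phi(x')|^2=\mathbb E|\Phi(\sigma)-\Phi(\Pi\sigma')|^2\le\Big(1+\frac kr\Big)\mathbb E|\sigma-\Pi\sigma'|^2=\Big(1+\frac kr\Big)|x-x'|^2 .$$

*Optimality.* Let $\Psi:E\to\Sigma_s$ be $L$-Lipschitz and fix $\Sigma_k$. Lemma 12 gives a unit $v\in E_0$ with $P_0\Psi(v)=-cv$ and $c\ge0$. Let $v_k\in E_0$ be a best $k$-sparse approximation of $v$. Then $\alpha:=|v_k|^2\ge k/(s+1)$.

The point $u=v_k/\alpha$ lies in $\Sigma_k\cap E_0$ and satisfies $\langle u,v\rangle=1$ and $|u|^2=1/\alpha$. Therefore
$$\frac1\alpha\le|u+cv|^2=|P_0\Psi(u)-P_0\Psi(v)|^2\le L^2|u-v|^2=L^2\Big(\frac1\alpha-1\Big).$$
Thus $1\le L^2(1-\alpha)\le L^2r/(s+1)$. ∎

**Proof of Lemma 4.** Since $p\le3/2$ and $(d/2k)^{1-1/p}\le e$, Hölder's inequality gives
$$N\le|\cdot|\ \text{ on }\Sigma_{2k},\qquad N\le0.9\,|\cdot|\ \text{ on }\Sigma_k,\qquad\|\cdot\|_1\le e\sqrt{2k}\,N\le4\sqrt k\,N\ \text{ on }E. \tag{2}$$
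For $u\in\Sigma_k$ we have
$$N(x-u)\le N(x)+0.9|u|,\qquad|x-u|\ge|u|-|x|. \tag{3}$$
So the expression defining $\Omega(x)$ tends to $-\infty$ as $|u|\to\infty$, and the supremum is attained.

If $x\in\Sigma_k$, then $x-u\in\Sigma_{2k}$. Every term of the supremum is then nonpositive, and $u=x$ gives zero. This proves (a). Part (b) follows from the definition of $\Omega$ and the last inequality in (2).

For (c) we use the Ball–Carlen–Lieb inequality [21]. For vectors or matrices and $1\le p\le2$, it gives
$$\tfrac12\big(\|x+h\|_p^2+\|x-h\|_p^2\big)\ge\|x\|_p^2+(p-1)\|h\|_p^2 .$$
Hence $t\mapsto N(x+th)^2-t^2N(h)^2/D$ is midpoint convex. Being continuous, it is convex, so $N^2$ has modulus $N^2/D$. Now
$$\Omega(x)+|x|^2=\sup_{u\in\Sigma_k}\big\{N(x-u)^2+2\langle x,u\rangle-|u|^2\big\}. \tag{4}$$
A modulus is preserved by translations, by adding affine functions and by taking suprema. Applying (2) finishes the proof. ∎

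**Proof of Lemma 5.** Up to an affine function, the objective $H$ of stage $t$ equals
$$F_t+\rho(1-w_t)|\cdot|^2+\rho w_t\big(\Omega+|\cdot|^2\big).$$
It therefore has modulus
$$q(h)=\rho(1-w_t)|h|^2+\frac{\rho w_t}{16kD}\|h\|_1^2,$$
and so does the changed objective $H'$.

Let $h=x_t-x_t'$. Minimality gives $H(x_t')\ge H(x_t)+q(h)$ and $H'(x_t)\ge H'(x_t')+q(h)$. Adding these,
$$2q(h)\le(H-H')(x_t')-(H-H')(x_t).$$

In case (a), the right side is at most $2\rho|h|\,|x_{t-1}-x_{t-1}'|$, which proves the claim.

In case (b), the right side is at most $2G\|h\|_1/n_t$. Dropping the first term of $q$ gives the $\ell_1$ bound. Moreover,
$$\rho(1-w_t)|h|^2\le\max_{y\ge0}\Big\{\frac{Gy}{n_t}-\frac{\rho w_ty^2}{16kD}\Big\}=\frac{4kDG^2}{\rho w_tn_t^2}.$$
Since $1-w_t\ge1/2$, the second bound follows. ∎

**Proof of Theorem 6.** Soft thresholding does not increase the norm, so $\hat x\in\Sigma_{2k}\cap B$. By Theorem 3, $\Phi_{k,2k}$ is $\sqrt2$-Lipschitz.

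*(a)* If the replaced example is unused, the outputs agree. Otherwise it lies in exactly one batch $t$. Since $n_t\ge nw_t$ and $w_t\ge1/(4J)$, Lemma 5(b) gives
$$|x_t-x_t'|^2\le\frac{512\,kDJ^3G^2}{\rho^2n^2}.$$
By Lemma 5(a), the later stages multiply the distance by at most
$$\prod_j(1-w_j)^{-1}\le\Big(1-\sum_jw_j\Big)^{-1}\le2.$$
After thresholding, $|\hat x-\hat x'|\le64G\sqrt{kDJ^3}/(\rho n)=\Delta$. The difference is $4k$-sparse, so every loss changes by at most $2\sqrt k\,G\Delta$.

*(b)* Put $h_t=x_t-x^*$ and $e_t=\mathbb E|h_t|^2$. Condition on the batches before $t$. Let $x_t^{(i)}$ be the result of stage $t$ when its $i$th example $z_i$ is replaced by an independent copy. Then $x_t^{(i)}$ has the law of $x_t$ and is independent of $z_i$. By Lemma 5(b),
$$\mathbb E[F(x_t)-F_t(x_t)]=\frac1{n_t}\sum_i\mathbb E\big[\ell(x_t^{(i)},z_i)-\ell(x_t,z_i)\big]\le\frac{16kDG^2}{\rho w_t^2n}.$$

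Compare $x_t$ with $x^*$ in the objective of stage $t$. Since $\Omega(x^*)=0$,
$$F_t(x_t)+\rho w_t\Omega(x_t)\le F_t(x^*)+\rho|h_{t-1}|^2 .$$
Taking expectations and combining the last two displays,
$$\mathbb E\big[F(x_t)-F(x^*)+\rho w_t\Omega(x_t)\big]\le\rho e_{t-1}+\frac{16kDG^2}{\rho w_t^2n}. \tag{5}$$

The assumption on $\tau$ implies $\tau\le\rho w_t/(32k)$. By Definition 2 and Lemma 4(b), the quantity in brackets is at least
$$(\mu-\rho w_t)|h_t|^2+\frac{\rho w_t}{32k}\|h_t\|_1^2-\lambda\|h_t\|_1\ \ge\ 8\rho|h_t|^2-\frac{8k\lambda^2}{\rho w_t}.$$
Substituting into (5) and using $w_t\le1$ gives
$$e_t\le\frac{e_{t-1}}8+\frac V{w_t^2},\qquad V=\frac k{\rho^2}\Big(\frac{2DG^2}n+\lambda^2\Big).$$
Since $w_{J-j}^{-2}\le64\cdot4^j$, unrolling the recursion yields
$$e_J\le8^{-J}|x^*|^2+64V\sum_{j\ge0}2^{-j}\le\frac{|x^*|^2}n+128V .$$

It remains to bound $|x^*|$. Definition 2 at $x=0$, together with $F(0)-F(x^*)\le G\sqrt k\,|x^*|$, gives $(\mu-\tau k)|x^*|\le(G+\lambda)\sqrt k$. Hence $|x^*|^2/n\le CV$. Finally, $\Phi_{k,2k}$ fixes $x^*$, so $\mathbb E|\hat x-x^*|^2\le2e_J\le CV$. ∎

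### A.2 Proof of the theorem in Section 3.2

**Proof of Theorem 7.** Apply Definition 1 at $z$ and at $-z$, subtract, and maximize over $z$. This gives $\|A(S)-A(S')\|_1\le\beta$ for neighboring samples. By the Efron–Stein inequality, $\mathbb E|A(S)-\mathbb EA(S)|^2\le n\beta^2$ under every distribution.

For a unit $v\in E_0$, let $z$ have independent signs with mean vector $v$. Put $g(v)=P_0\,\mathbb EA(S)$, which is a polynomial in $v$. Some realization of $P_0A(S)$ lies within $\beta\sqrt n$ of $g(v)$. That realization is $s$-sparse, so $\sigma_{s+1}(g(v))\le\beta\sqrt n$.

The continuous map $f=\Phi_{s,s}\circ g$ therefore satisfies $|f(v)-g(v)|\le\beta\sqrt{n(s+1)}$. Lemma 12 gives a $v$ with $\langle f(v),v\rangle\le0$. For this $v$,
$$\mathbb EF(A(S))\ge-\langle g(v),v\rangle\ge-\beta\sqrt{n(s+1)}.$$
On the other hand, its best $k$-sparse approximation has $F(v_k)=-|v_k|^2/2\le-k/(2(s+1))$. ∎

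### A.3 Running time

We count real arithmetic operations, elementary functions and SVDs. Optimizing over a scalar $\theta$ verifies the identity
$$N(h)^2-|h|^2=\max_{\theta\ge0}\Big\{\sum_i\psi_\theta(\sigma_i(h))-2k\Big(\frac2p-1\Big)\theta^2\Big\},\qquad\psi_\theta(t)=\frac2p\theta^{2-p}t^p-t^2. \tag{6}$$
The maximum is at $\theta=(2k)^{-1/p}\|h\|_p$. The function $\psi_\theta$ increases on $[0,\theta]$ and decreases afterwards. For fixed $\theta>0$ and $h=x-u$, we can maximize exactly over $u\in\Sigma_k$.

*Vectors.* Reset to $\theta$ the $k$ coordinates with the smallest values of $\psi_\theta(|x_i|)$.

*Matrices.* Weyl's inequalities place $\sigma_i(x-u)$ in $[\sigma_{i+k}(x),\sigma_{i-k}(x)]$, where $\sigma_j=\infty$ for $j\le0$ and $\sigma_j=0$ for $j>d$. The best conceivable spectrum takes the point nearest to $\theta$ in each interval. It is obtained by resetting to $\theta$ the $k$ largest singular values above $\theta$ and the $k$ smallest below $\theta$, or all those on a side that has fewer than $k$.

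This spectrum is attainable with $u$ of rank at most $k$. A single value is reset by a rank-one change. So is a pair $\alpha>\theta>\gamma$, because $\operatorname{diag}(\alpha,\gamma)-\theta Q$ is singular when $Q$ is the rotation with cosine $(\alpha\gamma+\theta^2)/(\theta(\alpha+\gamma))\in(0,1]$. We form as many pairs as possible.

*The scalar search.* For $x\in B$ we have $\Omega(x)\ge-R^2$ and $N(x)\le\sqrt dR$. By (3), every $u$ that attains $\Omega(x)$ within $R^2$ has $|u|=O(\sqrt dR)$. In particular, the optimal $\theta$ is $O(dR)$.

For the optimal $u$, the expression in (6) is $\frac12$-Hölder in $\theta/R$ on this range, with constant $\mathrm{poly}(d)R^2$. For $\zeta\in(0,1)$, a grid of $\mathrm{poly}(d,1/\zeta)$ values of $\theta$ thus finds a $u$ that attains $\Omega(x)$ within $\zeta R^2$. The gradient of the corresponding function in (4) is a $\zeta R^2$-subgradient of $\Omega+|\cdot|^2$, of norm $\mathrm{poly}(d)R$.

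*Solving the stages.* Using these subgradients and strong convexity, projected subgradient descent solves each stage to distance $\Delta/J$ in $\mathrm{poly}(n,d,1+\mu R/G)$ operations. By Lemma 5(a), solving every stage to distance $\eta$ moves the output by at most $2\sqrt2\,J\eta$. Taking $\eta=G/(\mu nJ)$ is still polynomial, and it preserves both parts of Theorem 6 up to constants.

### A.4 Proofs of the results in Section 4

**Proof of Corollary 8.** The loss is $G$-Lipschitz in $\|\cdot\|_1$, and $\nabla F(x^*)=0$. For $x\in B$ and unit $h$, Cauchy–Schwarz gives
$$\mathbb E\big[\langle a,h\rangle^2\mathbf 1\{|\langle a,x\rangle|>b\}\big]\le\frac{\mathbb E[\langle a,h\rangle^2\langle a,x\rangle^2]}{b^2}\le\frac{\kappa_1R^2}{b^2}=\frac{\kappa_0}2 .$$
The second derivative of $t\mapsto\ln(1+e^{-t})$ is at least $e^{-b}/4$ on $[-b,b]$. Hence $\nabla^2F\succeq(\kappa_0e^{-b}/8)I$ on $B$, and Taylor's theorem gives the claimed growth. ∎

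**Proof of Theorem 9.** We use the score identity, as in [13]. Since $\ell(x;a,-1)-\ell(x;a,1)=\langle a,x\rangle$, stability implies $G\|A(S)-A(S')\|_1\le2\beta$ for neighboring samples. In particular, $A$ is bounded.

Let $W\subseteq\Sigma_k$ be the subspace supported on the first $k$ coordinates or the first $k$ rows. Its dimension $\nu$ is $k$ or $kd$. Let $P$ be the orthogonal projection onto $W$. For $x\in W$, put $g(x)=P\,\mathbb E_xA(S)$, where the sample is drawn with parameter $x$.

The score of the $i$th example is $\xi_i=-P\nabla\ell(x,z_i)$. It has mean zero and satisfies $\|\xi_i\|_\infty\le G$. Let $S^{(i)}$ be $S$ with $z_i$ resampled. Differentiating under the expectation,
$$\operatorname{div}g(x)=\sum_i\mathbb E\langle A(S),\xi_i\rangle=\sum_i\mathbb E\langle A(S)-A(S^{(i)}),\xi_i\rangle\le2n\beta .$$

On the sphere $|x|=R$ in $W$, the accuracy assumption gives $\langle g(x),x\rangle\ge R^2/2$. By the divergence theorem, the average of $\operatorname{div}g$ over $B\cap W$ is $\nu/R^2$ times the average of $\langle g(x),x\rangle$ over that sphere. Hence $2n\beta\ge\nu/2$. ∎

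**Proof of Corollary 10.** The Gaussian mechanism [22, Theorem A.1] is $(\varepsilon,\delta)$-private when its standard deviation exceeds $\sqrt{2\ln(1.25/\delta)}/\varepsilon$ times the Euclidean sensitivity. That sensitivity is at most $\Delta$, and post-processing preserves privacy.

Let $\xi$ be the noise, let $y=\hat x+\xi$, and let $I$ be the union of the supports of $\tilde x$ and $x^*$. Then $\tilde x$ is a best $k$-sparse approximation of $y_I$, so
$$|\tilde x-x^*|\le2|y_I-x^*|\le2|\hat x-x^*|+2\sqrt{2k}\,\|\xi\|_\infty .$$
Now apply Theorem 6(b) and the bound $\mathbb E\|\xi\|_\infty^2\le C\,\mathbb E\xi_1^2\,\ln d$. ∎

**Proof of Theorem 11.** Take $x,x'\in\Sigma_s$ and observations $y,y'$. Let $u,u'$ be the corresponding arguments of $\Phi_{k,s}$, and let $x_+,x_+'$ be the results.

For vectors, let $P$ project onto the supports of $x,x'$ together with the top $s+1$ coordinates of each of $u,u'$. For matrices, let $P$ project on the left and on the right onto the spans of the corresponding singular vectors. The range of $P$ lies in $\Sigma_{4s+2}$, so $|P\mathcal A^*r|^2\le M|r|^2$ for all $r$.

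The projection keeps the top $s+1$ components of $u$. The projected remainder has disjoint support, or orthogonal row and column spaces, and its $\|\cdot\|_\infty$ norm is at most $\sigma_{s+1}(u)$. Hence $\Phi_{k,s}(Pu)=\Phi_{k,s}(u)$, and likewise for $u'$.

Put $h=x-x'$, $e=y-y'$ and $r=\mathcal Ah-e$. Theorem 3 gives
$$\Big(1-\frac k{s+1}\Big)|x_+-x_+'|^2\le\Big|h-\frac{P\mathcal A^*r}M\Big|^2\le|h|^2+\frac{|r|^2-2\langle\mathcal Ah,r\rangle}M .$$
The last numerator equals $|e|^2-|\mathcal Ah|^2$. Therefore
$$\Big(1-\frac k{s+1}\Big)|x_+-x_+'|^2\le\Big(1-\frac mM\Big)|h|^2+\frac{|e|^2}M. \tag{7}$$

With $e=0$, this shows that the map is a contraction of the closed set $\Sigma_s$, so it has a unique fixed point. When $y=\mathcal Ax^*$ with $x^*\in\Sigma_k$, the point $x^*$ is fixed. Applying (7) to the fixed points for $y$ and $y'$ and rearranging gives the Lipschitz bound. ∎
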